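# Quantum State Preparation with Optimal Depth, Spacetime Allocation and T Count at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the cost of preparing an arbitrary $n$-qubit state to error $\epsilon$ over the gate set $\{\mathrm{H,S,T,CNOT}\}$. Let $L=\log(1/\epsilon)$ and $K=2^nL$. One deterministic circuit achieves depth $O(n+\log L)$, spacetime allocation $O(K/\log K+L)$ and T count $O(\sqrt K+L)$. All three bounds are optimal, and the ancillas return exactly to $|0\rangle$. This improves the depth $O(n+L)$ and spacetime allocation $O(2^n\log(n/\epsilon))$ of Gui, Dalzell, Achille, Suchara and Chong. More generally, for every precision and every number of ancillas, including zero, we find the optimal depth, spacetime allocation, gate count and T count, and attain them simultaneously. The proof reduces state preparation to a constant number of multiplexed single-qubit gates, and then parallelizes their gate sequences exactly within any given width. We give applications to batches of states, single-qubit synthesis and reflections.

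## 1 Introduction

Many quantum algorithms begin by loading a classically specified vector into the amplitudes of a register. Over a discrete gate set this can only be done approximately. A circuit $C$ *prepares* an $n$-qubit state $|\psi\rangle$ *to error* $\epsilon$ if

$$C|0^n\rangle|0^a\rangle=|\tilde\psi\rangle|0^a\rangle,\qquad \big\||\tilde\psi\rangle-|\psi\rangle\big\|\le\epsilon .$$

Its *width* is $n+a$. Our circuits are unitary, use the gates $\{\mathrm{H,S,T,CNOT}\}$, and may apply a CNOT to any pair of qubits. Logarithms are base two, and throughout

$$N=2^n,\qquad L=\log(1/\epsilon),\qquad K=NL .$$

Up to a constant factor, $K$ is the number of bits needed to specify the target.

Gui et al. [1] introduced the *spacetime allocation* of a circuit, which adds up the time each qubit spends outside the state $|0\rangle$. With $O(N)$ qubits they obtained depth $O(n+L)$ and spacetime allocation $O(N(L+\log n))$. They also gave the lower bound $\Omega(K/\log K)$ on spacetime allocation and left its tightness open. When arbitrary single-qubit gates are allowed, the optimal depth of exact preparation is known at every width [2, 3]. We obtain the corresponding answer for the discrete gate set.

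**Theorem 1.1.** *Let $n\ge1$, $0<\epsilon\le1/8$ and $W\ge n$, and put*

$$V(W)=\frac{K}{\log(2\min\{W,K\})}+L .$$

*Every $n$-qubit state can be prepared to error $\epsilon$ by a circuit of width at most $W$ that simultaneously has*

$$
\begin{aligned}
\text{depth}&=O\big(\log K+V(W)/W\big),\\
\text{spacetime allocation and gate count}&=O\big(V(W)\big),\\
\text{T count}&=O\big(\sqrt K+K/W+L\big).
\end{aligned}
$$

*For all such $n,\epsilon,W$, each bound is optimal in the worst case up to an absolute constant.*

In particular, the minimum depth is $\Theta(n+\log\log(1/\epsilon))$. To reach it, $\Theta(K/\log^2K+L/\log K)$ qubits are necessary and sufficient. At constant error we get depth $O(n)$ with $O(N/n^2)$ qubits, spacetime allocation $O(N/n)$ and $O(\sqrt N)$ T gates. Table 1 compares these bounds with earlier ones.

| Method | Width | Depth | Spacetime allocation | Gates | T count |
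|---|---|---|---|---|---|
| Gui et al. [1] | $N$ | $n+L$ | $N(L+\log n)$ | – | – |
| Zhang, Yuan [4] | $\Omega(n)\le W\le O(N)$ | $\frac{N\log W}{W}(L+\log\log W)$ | – | $K$ | – |
| Rosenthal [5], $L\le\mathrm{poly}(n)$ | – | – | – | $K/n$ | – |
| Gosset et al. [7] | $\sqrt K+L$ | – | – | $K$ | $\sqrt K+L$ |
| Vasconcelos [9], $n=1$ | $L$ | $\log L$ | – | $L$ | – |
| **This work, least depth** | $\frac K{\log^2K}+\frac L{\log K}$ | $n+\log L$ | $\frac K{\log K}+L$ | $\frac K{\log K}+L$ | $\sqrt K+L$ |
| **This work, no ancillas** | $n$ | $\frac K{n\log 2n}$ | $\frac K{\log 2n}$ | $\frac K{\log 2n}$ | $K/n$ |

*Table 1. Upper bounds, with $O(\cdot)$ omitted. A dash means that we quote no separate bound. Ref. [5] uses a suitably chosen finite gate set.*

Our contributions are as follows.

1. We find the optimal spacetime allocation. The lower bound of [1] becomes tight once the term $L$ is added. Our circuits meet it even if every qubit is charged for the entire depth.
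2. We find the depth–width tradeoff for all $n$ and $\epsilon$. This also corrects a depth lower bound stated in [1] (see Sec. 2.3).
3. The same circuits attain the optimal tradeoff between T count and width. For unitary circuits, this answers a question of [7].
4. We deduce bounds for preparing many states (Sec. 4), and for single-qubit gates and reflections (Sec. 5).

The protocol has two components. The first, ENV, exactly prepares an *envelope* state whose amplitudes dominate those of the target up to a constant. It reads only $O(N)$ bits of data. Quantum rejection sampling [11, 12] then reaches the target with fourteen multiplexed single-qubit gates. ENV is a coherent form of sampling with a prefix code [13], stored in the three-level layout familiar from succinct data structures [14].

The second component, MUX, implements a multiplexed sequence of single-qubit gates exactly, by summing the binary digits of its matrix entries in superposition. Geometrically weighted sums of this kind appear in [5, 7, 25]. Ref. [9] obtains shallow rotations from a block-encoding followed by amplitude amplification. To keep the width small, we generate $rs$ exact geometric weights on only $O(r+s)$ qubits. We also make the amplification exact, so a long sequence can be cut into pieces without any loss of accuracy.

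Exactness also lets us remove all ancillas, by a form of the conditionally clean ancilla technique [15, 16]. The results are asymptotic: the constants are large, and we do not analyze classical compilation time.

## 2 Background

### 2.1 Gates and Cited Tools

Let $\omega=e^{i\pi/4}$. The Pauli, Toffoli, controlled-SWAP and controlled-H gates have exact constant-size circuits, as do the inverses of our gates. A *word* is a product of single-qubit gates from $\{\mathrm{H,S,T}\}$.

We write $z\mapsto z^\bullet$ for the automorphism of $\mathbb Q(\omega)$ with $\omega^\bullet=-\omega$. It fixes $i$, negates $\sqrt2$ and commutes with complex conjugation. Applied entrywise, it therefore preserves unitarity.

A circuit *implements* a unitary $U$ if it maps $|\xi\rangle|0^a\rangle$ to $U|\xi\rangle|0^a\rangle$ exactly, for every $|\xi\rangle$. We use five published results.

- **(F1)** [10, Theorem 1] Any CNOT circuit on $q\ge2$ qubits can be implemented with $a\ge0$ ancillas by a CNOT circuit of depth $O\big(\log q+\frac{q^2}{(q+a)\log(q+a)}\big)$.
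- **(F2)** [17, 18] For $k\ge1$, every single-qubit unitary is, up to a phase, within operator norm $2^{-k}$ of a word of length $O(k)$. This follows from the spectral gap for algebraic generators and is unconditional.
- **(F3)** [19] Every unitary on qubits with entries in $\mathbb Z[i,1/\sqrt2]$ can be implemented with at most one ancilla.
- **(F4)** [20, Corollary 7.4] A NOT gate with $q$ controls has an exact circuit of $O(q)$ gates, given one further qubit. That qubit may be in any state and is left unchanged.
- **(F5)** [21] Suppose $B$ and $U$ are unitary and $\langle0^a|B|0^a\rangle=(\sin\theta)U$. Put $R=2|0^a\rangle\langle0^a|-I$ and $Q=-BRB^\dagger R$. Then $\langle0^a|Q^jB|0^a\rangle=\sin((2j+1)\theta)\,U$ for all $j\ge0$.

The phase in (F2) can be removed for $U\in\mathrm{SU}(2)$. The identity $(\vec a\cdot\vec\sigma)(\vec b\cdot\vec\sigma)=(\vec a\cdot\vec b)I+i(\vec a\times\vec b)\cdot\vec\sigma$, applied to unit vectors, shows that

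$$U=(GZG^\dagger)(G'ZG'^\dagger) \tag{1}$$

for some unitaries $G,G'$. Their phases cancel in this expression. Approximating $G$ and $G'$ thus gives a word of length $O(k)$ within $2^{-k}$ of $U$ itself.

### 2.2 Spacetime Allocation and Subroutine Costs

A qubit is *inactive* in a layer if it is in $|0\rangle$ both before and after that layer. The spacetime allocation is the number of pairs (qubit, layer) that are not inactive. It is at most width times depth, and so is the gate count.

For $M,w\ge2$ and $k\ge0$, we say that a unitary has *cost* $\mathcal C(M,k,w)$ if it is implemented by a circuit of width $O(w)$ with

$$\text{depth}=O\Big(\log M+\frac M{w\log w}+\frac kw\Big),\qquad \text{T count}=O\Big(\sqrt M+\frac Mw+k\Big).$$

Changing $M$, $k$ or $w$ by a constant factor affects only the implied constants. We use this freely to round parameters to powers of two and to meet hypotheses such as $w\ge m+2$.

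### 2.3 Lower Bounds

The lower bounds use known methods [5, 6, 7, 8, 22]. We include proofs so that every parameter regime is covered.

Fix $n,\epsilon,W$ as in Theorem 1.1. The *output* of a circuit is its reduced state on the $n$ data qubits. Call a family of circuits of width at most $W$ *complete* if every pure state is within trace distance $\epsilon$ of some output. This is weaker than our definition of preparation, since it allows garbage.

**Lemma 2.1.** *A complete family has at least $2^{K/2}$ distinct outputs.*

*Proof.* The pure states within trace distance $\delta$ of a fixed pure state have Haar measure $\delta^{2(N-1)}$. The states served by one output are pairwise within $2\epsilon$, so they have measure at most $(2\epsilon)^{2(N-1)}$. Finally, $2(N-1)(L-1)\ge K/2$. ∎

**Lemma 2.2.** *If every circuit in a complete family has at most $t$ T gates, then $t=\Omega(\sqrt K+K/W+L)$.*

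*Proof.* Take a target whose first qubit reads 1 with probability $3\epsilon/2$. For a circuit serving it, the corresponding probability $p$ satisfies $0<p\le5\epsilon/2<1/2$. A stabilizer state gives $0$, $1/2$ or $1$, so $t\ge1$.

Conjugation by T sends a Pauli operator either to itself or to an operator $(P\pm P')/\sqrt2$ with $P,P'$ Pauli. Hence $p\in2^{-t/2-1}\mathbb Z[\sqrt2]$, and $pp^\bullet$ is a nonzero integer multiple of $2^{-t-2}$. The number $p^\bullet$ is a probability for the conjugated circuit, so it lies in $[0,1]$. Thus $p\ge2^{-t-2}$, which gives $t\ge\max\{1,L-4\}=\Omega(L)$.

For the other terms, write a circuit, up to phase, as $C\prod_{j=1}^te^{-i\pi P_j/8}$. Here $C$ is Clifford and the $P_j$ are signed Hermitian Pauli operators, possibly the identity. List the $P_j$, together with $C^\dagger X_iC$ and $C^\dagger Z_iC$ for the data qubits $i$, as $Q_1,\dots,Q_s$, where $s=t+2n$. Each Pauli expectation of the output is a fixed linear combination of expectations of products of the $Q_j$ in the all-zero state. The output therefore has two descriptions.

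The first is the list itself, which takes $(2W+1)s$ bits.

The second starts with the commutation relations of the $Q_j$. These reduce each product to $\pm Q^v$, where $Q^v=Q_1^{v_1}\cdots Q_s^{v_s}$ and $v\in\mathbb F_2^s$. The expectation of $Q^v$ vanishes unless $Q^v$ is diagonal, and the $v$ for which it is diagonal form a subspace. A basis of that subspace, with the corresponding eigenvalues on the all-zero state, determines the remaining expectations. This description takes $O(s^2)$ bits.

Lemma 2.1 now gives $t+2n=\Omega(K/W+\sqrt K)$. Since $n\le\log K$, the term $2n$ can be dropped for large $K$. For bounded $K$, the bound $t\ge1$ suffices. ∎

**Lemma 2.3.** *A complete family has worst-case gate count and spacetime allocation $\Omega(V(W))$, and worst-case depth $\Omega(\log K+V(W)/W)$.*

*Proof.* After relabeling ancillas, a circuit with at most $g$ gates acts on $W_0=\min\{W,n+2g\}$ qubits. There are at most $(5W_0^2)^g$ such circuits. Either $g>K$ or $W_0\le3\min\{W,K\}$, so Lemma 2.1 gives $g=\Omega(K/\log(2\min\{W,K\}))$. Lemma 2.2 gives $g=\Omega(L)$.

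A gate whose qubits are all inactive can be deleted without changing the output. The number of remaining gates is at most the spacetime allocation, so that quantity obeys the same bound.

Let $D$ be the worst-case depth. Then $WD=\Omega(V(W))$. Deleting the gates outside the backward light cone of the data leaves a complete family with fewer than $n2^D$ gates per circuit. Hence $n2^D=\Omega(K/\log K)$. Together with $n\le\log K$ and $D\ge1$, this gives $D=\Omega(\log K)$. ∎

**Remark.** Lemma 2.5 of [1] states that depth $\Omega(n+L)$ is necessary with $O(N)$ ancillas. This does not hold with unrestricted connectivity. Theorem 1.1 gives $\Theta(n+L/n)$ at $W=N$, which is $\Theta(n)$ when $L=n^2$. The dependence on $L$ in that lemma is taken from [4], where circuits are counted at $O(W)$ bits per layer. A layer of CNOT gates can carry $\Theta(W\log W)$ bits in its choice of pairs.

### 2.4 Earlier Upper Bounds

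Zhang and Yuan [4] gave a depth–width tradeoff for $\Omega(n)\le W\le O(N)$. Theorem 1.1 improves their depth by a factor $\Omega(\log^2W)$ until the term $\log K$ takes over. Rosenthal [5] obtained the optimal gate count for $L\le\mathrm{poly}(n)$, using Lupanov's circuits for Boolean functions. A gate count does not by itself give the same bound on spacetime allocation, because idle qubits are also charged.

Gosset, Kothari and Wu [7], improving on [6], found the optimal T count when width is unrestricted. Berry, Rawat, Simon and Low [8] attain the optimal T count and gate count together for unitary synthesis with adaptive circuits. In view of their table lookup, we regard that pair of bounds as essentially known for states too, when width is unrestricted. Our contribution lies in the depth, the spacetime allocation and the dependence of all four costs on width.

For one qubit, Vasconcelos [9] gives depth $O(\log L)$ with $O(L)$ ancillas and proves that depth optimal. She also credits an earlier route to the same depth to Kitaev, Shen and Vyalyi and to Kim.

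## 3 ENV+MUX State Preparation

Both components read classical data through the following subroutine, which is constructed in App. A.2.

**Lemma 3.1 (LOOKUP).** *Let $f:\{0,1\}^m\to\{0,1\}^b$, $M\ge\max\{2^mb,b^2,2\}$ and $w\ge\max\{m+b,2\}$. The unitary $|x\rangle|y\rangle\mapsto|x\rangle|y\oplus f(x)\rangle$ has cost $\mathcal C(M,0,w)$.*

### 3.1 MUX Circuit Structure

For single-qubit unitaries $U_x$ indexed by $x\in\{0,1\}^m$, their *multiplexor* is $\sum_x|x\rangle\langle x|\otimes U_x$.

**Proposition 3.2 (MUX).** *Let $m\ge0$, $k\ge2$ and $w\ge m+2$. If each $U_x$ is a word of length at most $k$, their multiplexor has cost $\mathcal C(2^mk,k,w)$.*

The circuit selects a binary digit position $j$ with probability proportional to $2^{-j}$. It looks up that digit of a matrix entry and applies it as a phase. This block-encodes exactly $1/32$ times the multiplexor, and a constant number of amplification steps removes the factor. The proof is in Apps. A.3–A.5.

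The distance between two multiplexors is the largest distance between corresponding blocks. Eq. (1) therefore gives the following.

**Corollary 3.3.** *For the same $m,k,w$, every multiplexor with blocks in $\mathrm{SU}(2)$ is within $2^{-k}$ of a multiplexor of cost $\mathcal C(2^mk,k,w)$.*

### 3.2 ENV Circuit Structure

We first round a distribution to one that fair coins can generate exactly.

**Lemma 3.4.** *Let $h\ge1$. For every distribution $p$ on $\{0,1\}^h$ there are integers $1\le\ell_x\le h+1$ with*

$$\sum_x2^{-\ell_x}=1,\qquad 2^{-\ell_x}\ge p_x/4 .$$

*The list $(\ell_x)$ can be described by $2^{h+1}$ bits.*

*Proof.* Put $p'_x=(p_x+2^{-h})/2$ and start with $\ell_x=\lceil\log(1/p'_x)\rceil$. Then $\ell_x\le h+1$, $2^{-\ell_x}\ge p_x/4$ and $\sum_x2^{-\ell_x}\le1$.

If the sum is below 1, the deficit is a positive multiple of $2^{-\max_x\ell_x}$. We may therefore decrease a largest length by one. Repeat until the sum is 1. No length is zero, because there are at least two terms.

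The numbers $2^{h+1-\ell_x}$ form a composition of the integer $2^{h+1}$. There are fewer than $2^{2^{h+1}}$ such compositions. ∎

By Kraft's theorem there is a complete prefix code $(c_x)$ with these lengths. Fix one such code for each list of lengths. For $z\in\{0,1\}^{h+1}$, let $\mathrm{dec}(z)$ be the unique $x$ whose codeword is a prefix of $z$. Also let

$$\mathrm{enc}(x)=\big(c_x0^{h+1-\ell_x},\ 0^{\ell_x}1^{h+1-\ell_x}\big).$$

A *coding stage* acts on $h$ data qubits, initially zero, as follows.

1. Prepare a coin register in $|+\rangle^{\otimes(h+1)}$, and add $\mathrm{dec}$ of its contents to the data. The state becomes
$$\sum_x2^{-\ell_x/2}|x\rangle|c_x\rangle|+\rangle^{\otimes(h+1-\ell_x)}.$$
2. Look up $\mathrm{enc}(x)$. Add its first string to the coin register. Use its second string to control Hadamard gates on that register.
3. Erase $\mathrm{enc}(x)$ by repeating the lookup.

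This prepares $\sum_x2^{-\ell_x/2}|x\rangle$ exactly and leaves all other registers zero. It uses three lookups with $O(h)$ output bits, and $O(h)$ other gates. The code may depend on a control register, which is then included in each lookup address.

A single stage on $m$ qubits would read $\Theta(m2^m)$ bits of tables. Three stages remove the factor $m$.

**Proposition 3.5 (ENV).** *Let $p$ be a distribution on $\{0,1\}^m$, with $m\ge0$, and let $w\ge m+2$. There is a unit vector $|\eta\rangle=\sum_x\eta_x|x\rangle$ with $\eta_x>0$ and $\eta_x\ge\sqrt{p_x}/8$. There is also a unitary $E$ on $O(m+1)$ qubits, of cost $\mathcal C(2^{m+1},0,w)$, such that $E|0\cdots0\rangle=|\eta\rangle|0\cdots0\rangle$.*

*Proof.* The case $m=0$ is trivial, and one coding stage suffices for bounded $m$. For large $m$, split $x=(x_1,x_2,x_3)$ into parts of lengths

$$h_1=m-\lceil\log m\rceil,\qquad h_3=\lceil\log\log m\rceil,\qquad h_2=m-h_1-h_3 .$$

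Run coding stages for $p(x_1)$, $p(x_2\mid x_1)$ and $p(x_3\mid x_1,x_2)$, choosing any undefined conditional distribution arbitrarily. Lemma 3.4 gives $\eta_x^2\ge p_x/64$. We now bound the table sizes.

*First stage.* Each table has $O(2^m/m)$ entries of $O(m)$ bits.

*Second stage.* Each table has $O(2^{m-h_3})=O(2^m/\log m)$ entries of $O(\log m)$ bits.

*Third stage.* First look up the description of the list of lengths belonging to $(x_1,x_2)$. This table has $2^{m-h_3}$ entries of $2^{h_3+1}\le4\log m$ bits, so it has $2^{m+1}$ bits in all. Use the description as the control register of the coding stage. The tables for $\mathrm{dec}$ and $\mathrm{enc}$ then have $O(m^4\,2^{h_3}h_3)=O(2^m)$ bits. Afterwards, erase the description by repeating its lookup.

Altogether we use a constant number of lookups and $O(m)$ other gates. Each table has $O(2^m)$ bits, and each address and output has $O(m)$ bits. Lemma 3.1 therefore applies with $M=O(2^m)$.

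The internal workspace of a lookup is restored on every input. The circuit thus implements a unitary $E$ on the remaining $O(m)$ qubits. ∎

### 3.3 Overall Depth, Spacetime Allocation and T Count

**Proposition 3.6.** *For every $w\ge n+1$, any $n$-qubit state can be prepared to error $\epsilon$ within the width, depth and T count of $\mathcal C(K,L,w)$.*

*Proof.* Separate the last data qubit by writing

$$|\psi\rangle=\sum_{x\in\{0,1\}^{n-1}}\sqrt{p_x}\,|x\rangle F_x|0\rangle,\qquad F_x\in\mathrm{SU}(2).$$

Let $F$ be the multiplexor of the $F_x$, and let $|\phi\rangle=\sum_x\sqrt{p_x}|x\rangle$. Take $|\eta\rangle$ and $E$ from Proposition 3.5.

Put $\alpha=\sin(\pi/26)<1/8$ and $a_x=\alpha\sqrt{p_x}/\eta_x\le1$. Let $A$ be the multiplexor of the real rotations $|0\rangle\mapsto a_x|0\rangle+\sqrt{1-a_x^2}\,|1\rangle$. Then, for some unit vector $|\phi'\rangle$,

$$A|\eta,0\rangle=\alpha|\phi,0\rangle+\sqrt{1-\alpha^2}\,|\phi',1\rangle .$$

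Let $R_\eta=2|\eta,0\rangle\langle\eta,0|-I$, and let $Z_n$ be the Pauli $Z$ on the last data qubit. The amplitude amplification iterate is $-AR_\eta A^\dagger Z_n$. Six iterations take the angle $\pi/26$ to $13\pi/26=\pi/2$. Hence

$$|\psi\rangle=F\,(AR_\eta A^\dagger Z_n)^6A\,|\eta,0\rangle . \tag{2}$$

To implement $R_\eta$, apply $E^\dagger$, reflect about the all-zero state of the last data qubit and the $O(n)$ qubits of $E$, and apply $E$. The result is the reflection about $|\eta,0\rangle|0\cdots0\rangle$. On inputs whose ancillas are zero, it acts as $R_\eta$ and leaves them zero. The middle reflection takes $O(n)$ gates.

Now replace the fourteen multiplexors in Eq. (2) using Corollary 3.3, with $k=\lceil L\rceil+4$. The total error is at most $14\cdot2^{-k}\le\epsilon$. Each replacement is an exactly implemented unitary on the data qubits, so the ancillas end exactly in zero. There are constantly many factors, each of cost $\mathcal C(K,L,w)$. ∎

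Small widths are covered by the next result, which is proved in App. B.

**Proposition 3.7.** *Any $n$-qubit state can be prepared to error $\epsilon$ without ancillas, in depth $O(K/(n\log2n))$ and with $O(K/n)$ T gates.*

*Proof of Theorem 1.1.* The lower bounds are Lemmas 2.2 and 2.3.

Let $c$ be a constant such that Proposition 3.6 uses at most $cw$ qubits. If $W\ge c(n+1)$, apply it with $w=\lfloor W/c\rfloor$. Otherwise $W=\Theta(n)$, and we apply Proposition 3.7. In both cases the depth and T count are as claimed.

It remains to bound width times depth. Put

$$W_*=\max\Big\{n,\Big\lceil\frac K{\log^2K}+\frac L{\log K}\Big\rceil\Big\}.$$

Since $n\le\log K$, we have $W_*\log K=\Theta(K/\log K+L)$, which is $O(V(W))$ for every $W$. If $W\le W_*$, width times depth is therefore $O(W\log K+V(W))=O(V(W))$.

If $W>W_*$, use the circuit for $W_*$ instead. As $W_*=\Omega(\sqrt K)$, we have $V(W_*)=O(K/\log K+L)$ and $K/W_*=O(\sqrt K)$. This circuit has depth $O(\log K)$, T count $O(\sqrt K+L)$, and width times depth $O(V(W))$. ∎

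## 4 Preparing Many Independent States

Ancillas that return exactly to zero can be passed from one preparation to the next.

**Corollary 4.1.** *With a shared pool of $a\ge n$ ancillas, any $J$ states of $n$ qubits can be prepared in separate registers, each to error $\epsilon$, in depth $O(\log K+J\,V(a)/a)$.*

*Proof.* If $a\le W_*$, prepare the states one after another, each in depth $O(V(a)/a)$. Otherwise run $\lfloor a/W_*\rfloor$ preparations at a time. This takes at most $1+2JW_*/a$ rounds of depth $O(\log K)$, and $W_*\log K=O(V(a))$. ∎

With $a=N$ the depth is $O(n+JL/n)$, compared with $O(n+J(L+\log n))$ in [1]. At constant error per state, $N$ ancillas suffice to prepare $n^2$ unrelated states in depth $O(n)$.

## 5 Applications

### 5.1 Single-Qubit Gates

Take $m=0$ and $w=\Theta(k/\log k)$ in Proposition 3.2. Every word of length $k\ge2$ can then be implemented *exactly* in depth $O(\log k)$ on $O(k/\log k)$ qubits.

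Consequently, any gate in $\mathrm{SU}(2)$ can be approximated to error $\epsilon$ in depth $O(\log L)$ with $O(L/\log L)$ exactly restored ancillas. This saves a factor $\log L$ in width over [9]. The case $n=1$ of Lemma 2.3 shows that no further asymptotic saving is possible at this depth.

### 5.2 Reflections

The circuit in Proposition 3.6 produces $|\tilde\psi\rangle=\tilde U|\eta,0\rangle$, where $\tilde U$ is an exactly implemented unitary on the data. Hence

$$\tilde UR_\eta\tilde U^\dagger=2|\tilde\psi\rangle\langle\tilde\psi|-I$$

has cost $\mathcal C(K,L,w)$ for $w\ge n+1$. It is within $2\epsilon$ of the reflection about $|\psi\rangle$, and it restores its ancillas on every input.

## Appendix A: Subroutine Implementations

### A.1 Tree Circuits

Each of the following operations takes $O(q)$ gates and qubits, and depth $O(\log2q)$. Intermediate values are erased by reversing their computation.

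- **Copying a bit $q$ times, or taking the AND of $q$ bits.** Use a binary tree. This also gives the reflection about $|0^q\rangle$ and its controlled version.
- **Converting an index $c<q$ into the indicator vector $e_c\in\mathbb F_2^q$.** Route a single 1 through a tree of controlled-SWAPs, with all control bits copied in advance.
- **Selecting one of $q/b$ strings of $b$ bits.** Use the same tree in reverse, acting on strings.
- **Finding the first 1 in a $q$-bit string, or reporting that there is none.** First compute a tree of ORs, and make $O(h+1)$ copies of each value at height $h$. Then compute positions from the leaves upward. A node at height $h$ chooses between its children's positions with $O(h)$ gates in constant depth. The total size is $\sum_hO(hq/2^h)=O(q)$.

### A.2 LOOKUP

We combine the lookup structure of [6, 7] with the parallel CNOT synthesis (F1). A similar separation of linear and nonlinear work is used for gate counts in [8].

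*Proof of Lemma 3.1.* Pad the output so that $b$ is a power of two. Add dummy address bits until $2^m\ge4b$. After this padding, $2^mb=O(M)$ and $m+b=O(w)$. The cost bounds increase with $M$, so we may assume $M=2^mb$ and $m+b\le w$.

Let $q$ be the largest power of two not exceeding $\min\{w,\sqrt M\}$. Then $q\ge\max\{b,2\}$ and $m=O(q)$. Split the address as $x=(z,a,c)$, where $z$, $a$ and $c$ take $M/q^2$, $q/b$ and $q$ values respectively.

For each value $z_0$ of $z$, define a $q\times q$ binary matrix $A_{z_0}$. Its column $c$ is the concatenation of the strings $f(z_0,a',c)$ over all $a'$.

Compute $e_c$ and take a zero register $Y$ of $q$ bits. For each $z_0$ in turn:

1. Compute $u=[z=z_0]\,e_c$.
2. Apply $(u,Y)\mapsto(u,Y\oplus A_{z_0}u)$.
3. Erase $u$.

Now $Y$ holds the strings $f(z,a',c)$ for all $a'$. Add the one indexed by $a$ to the target. Then erase $Y$ and $e_c$ by reversing their computation.

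Steps 1 and 3 use $O(q)$ gates in depth $O(\log q)$. Step 2 is a CNOT circuit. By (F1), with $w$ ancillas it has depth $O(\log q+q^2/(w\log w))$ and no T gates. The width is therefore $O(w)$, and the T count is $O(M/q)=O(\sqrt M+M/w)$. The depth is

$$O\Big(\frac M{q^2}\log q+\frac M{w\log w}\Big).$$

If $w\ge\sqrt M$, then $M/q^2\le4$ and the first term is $O(\log M)$. Otherwise $q>w/2$, and the second term absorbs the first because $\log^2w=O(w)$. ∎

### A.3 Exact Geometric Weights

The first lemma uses the four-square method of [23]. A *fair coin* is a qubit in $|+\rangle$. Probabilities below describe squared amplitudes; nothing is measured.

**Lemma A.1.** *For each integer $r\ge0$ there is a circuit of constant width and $O(r+1)$ gates that makes a designated qubit equal to 1 with probability exactly $2^{-r}$.*

*Proof.* Write $2^r-1=a^2+b^2+c^2+d^2$ with integers $a,b,c,d$. It suffices to prepare the two-qubit state $(1,0,a+ib,c+id)/(1+i)^r$ and negate its first qubit.

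Consider any unit vector $u/(1+i)^r$ with $u\in\mathbb Z[i]^4$ and $r\ge1$. An even number of entries of $u$ have odd squared modulus. Multiply these by powers of $i$ so that they are congruent to 1 modulo 2. Pair them, and apply to each pair the unitary

$$\frac1{1+i}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

The resulting entries are divisible by $1+i$. So are the untouched entries, whose squared moduli are even. We have thus lowered $r$ by one, using a unitary from a fixed finite set. By (F3), each such unitary costs $O(1)$ gates.

At $r=0$ the vector is a power of $i$ times a basis vector. Reversing the reduction gives the circuit. ∎

**Lemma A.2 (GEO).** *Let $r,s$ be powers of two. There is a circuit of width $O(r+s)$, depth $O(r+\log s)$ and $O(rs)$ gates, with an acceptance bit and a binary index register, such that*

$$\Pr[\text{accept and index}=j]=2^{-j-2}\qquad(0\le j<rs).$$

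*Proof.* Prepare $r$ fair coins, and let $u$ be the position of their first 1, counted from zero.

In parallel, prepare $s$ pairs $(f_i,g_i)$, indexed from zero. Here $f_i$ is a fair coin, and $g_i$ equals 1 with probability $2^{-(r-1)}$, by Lemma A.1. Say that pair $i$ *passes* if $(f_i,g_i)=(0,1)$. This has probability $2^{-r}$. Let $v$ be the index of the first pair that does not pass.

Accept if $u$ and $v$ both exist and $f_v=1$. Output $j=rv+u$, which is the concatenation of $v$ and $u$ in binary. For given $u<r$ and $v<s$, the probability of accepting with these values is

$$2^{-u-1}\cdot2^{-rv}\cdot\tfrac12=2^{-j-2}.$$

The coins take $O(rs)$ gates in depth $O(r)$. The remaining work uses the trees of App. A.1. ∎

### A.4 Exact Amplification

**Lemma A.3.** *Suppose $B$ and $U$ are unitary and $\langle0^a|B|0^a\rangle=U/32$. Then $U$ can be implemented with $O(1)$ uses of $B$ and $B^\dagger$, together with $O(a)$ further gates and ancillas and $O(\log2a)$ further depth.*

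*Proof.* Take $\theta=\arcsin(1/32)$ and $Q$ as in (F5). The block of $Q^{16}B$ is $\gamma U$, where $\gamma=\sin(33\theta)>3/4$. The number $\gamma$ is a dyadic rational, because $\sin(33\theta)$ is an integer polynomial in $\sin\theta$.

Choose a dyadic rational $p\ge0$ with $0\le\frac12-p\gamma\le\frac1{128}$, and put $p'=32(\frac12-p\gamma)$. These are absolute dyadic constants satisfying

$$p+p'\le\tfrac23+\tfrac14<1,\qquad p\gamma+p'/32=\tfrac12 .$$

Define $B'$ as follows. Apply $B$ and prepare a constant number of fair coins. On a fraction $p$ of their values, apply $Q^{16}$. On a fraction $p'$, do nothing. On the rest, flip a fresh ancilla. Finally, apply Hadamard gates to the coins again. To control $Q^{16}$ it suffices to control its reflections, since $B$ and $B^\dagger$ otherwise cancel.

With the coins and the fresh ancilla included in the projected register, the block of $B'$ is $U/2$. One round of (F5), with angle $\pi/6$, gives the block $U$. Since $U$ is unitary, no amplitude remains outside the all-zero ancilla state. The reflections have the stated cost by App. A.1. ∎

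### A.5 MUX

*Proof of Proposition 3.2.* We may assume that $k$ and $w$ are powers of two and that every word has length less than $k$.

**Binary expansion.** The entries of H, S and T lie in $\frac12\mathbb Z[\omega]$. Every entry of $U_x$ therefore has the form $z=\sum_{l=0}^3a_l\omega^l$ with $a_l\in2^{-(k-1)}\mathbb Z$. Both $U_x$ and $U_x^\bullet$ are unitary, so

$$2\sum_la_l^2=|z|^2+|z^\bullet|^2\le2 .$$

Thus $|a_l|\le1$. Expanding each $a_l$ in binary, with its sign, gives

$$U_x|y\rangle=\sum_{h=0}^1\sum_{l=0}^3\sum_{j=0}^{k-1}2^{-j}\,\sigma(x,y,h,l,j)\,\omega^l\,|y\oplus h\rangle, \tag{3}$$

where $\sigma\in\{0,\pm1\}$. Choose a Boolean function $f$ such that

$$\sigma(x,y,h,l,j)=\frac12\sum_{e=0}^1(-1)^{f(x,y,h,l,j,e)}.$$

**Short words ($k\le w^2$).** Put $s=\min\{k,w\}$ and $r=k/s$. Then $r+s=O(\min\{k,w\})$. Let PREP run GEO and prepare four fair coins, holding $h$, $e$ and the two bits of $l$.

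Let SELECT multiply each basis state by

$$\begin{cases}\omega^l(-1)^{f(x,y,h,l,j,e)}&\text{if GEO accepts},\\ \omega^l(-1)^e&\text{otherwise},\end{cases}$$

and then add $h$ to $y$. It takes a lookup of $f$, an erasing lookup before $y$ is changed, and $O(1)$ other gates.

Consider the block of $B=\mathrm{PREP}^\dagger\cdot\mathrm{SELECT}\cdot\mathrm{PREP}$ in which all qubits of PREP are zero. SELECT preserves the computational basis values of those qubits. The block is therefore the average of its action on $|x,y\rangle$ over their distribution.

Rejected branches cancel when averaged over $e$. On accepted branches, averaging over $e$ produces $\sigma$, and each triple $(h,l,j)$ has weight $2^{-j-2}/8$. By Eq. (3), the block is exactly

$$\frac1{32}\sum_x|x\rangle\langle x|\otimes U_x .$$

Lemma A.3 now implements the multiplexor. Its costs are as follows.

- The table $f$ has $32\cdot2^mk$ entries and $m+\log k+5=O(w)$ address bits. SELECT therefore has cost $\mathcal C(2^mk,0,w)$.
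- PREP has width $O(w)$, depth $O(k/w+\log k)$ and $O(k)$ gates.
- The reflections involve only $O(r+s)$ qubits, since the lookup workspace is restored on every input. They take $O(k)$ gates in depth $O(\log k)$.

The total is $\mathcal C(2^mk,k,w)$.

**Long words ($k>w^2$).** Pad the words with identities to a common length, and cut them into $O(k/w^2)$ pieces of length less than $w^2$. The multiplexor is the product of the multiplexors of these pieces.

Apply the short-word construction to each piece. Since $m\le w$, one piece has

$$\text{depth }O\Big(\frac{2^mw}{\log w}+w\Big),\qquad\text{T count }O(2^mw+w^2).$$

Every piece is implemented exactly, so all pieces can reuse the same ancillas. Multiplying by $O(k/w^2)$ gives depth $O\big(\frac{2^mk}{w\log w}+\frac kw\big)$ and T count $O\big(\frac{2^mk}w+k\big)$. ∎

## Appendix B: Circuits Without Ancillas

**Lemma B.1.** *Let $m\ge0$ and $k\ge2$. A multiplexor with $m$ controls and blocks in $\mathrm{SU}(2)$ can be approximated to operator norm $2^{-k}$ without ancillas, with*

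$$\text{depth }O\Big(\frac{2^mk}{(m+1)\log(m+2)}\Big),\qquad\text{T count }O\Big(\frac{2^mk}{m+1}\Big).$$

*Proof.* Let $c\ge1$ be a constant such that Proposition 3.2 uses at most $cw$ qubits.

Suppose first that $m<4c$. Euler angles reduce the task to three multiplexed rotations about the $y$ or $z$ axis. Expanding their angle functions in the Walsh basis writes each as a product of $2^m$ single-qubit rotations conjugated by CNOT gates. There are $O(1)$ rotations, all in $\mathrm{SU}(2)$. Approximating them by Eq. (1) takes $O(k)$ gates.

Now let $m\ge4c$. By Eq. (1) and (F2), it suffices to give an exact ancilla-free circuit for

$$\sum_x|x\rangle\langle x|\otimes G_xZG_x^\dagger, \tag{4}$$

where the $G_x$ are words of length $O(k)$.

Put $\mu=\lfloor m/(4c)\rfloor\ge1$ and $w=\mu+2$. Split $x=(z,y)$, where $y$ has $\mu$ bits. Then $cw\le3m/4\le m-\mu$, so the $z$ register is large enough to serve as workspace for Proposition 3.2.

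Fix a value $z_0$. Let $C$ be the circuit of that proposition for $\sum_y|y\rangle\langle y|\otimes G_{z_0,y}$, with its ancillas placed in the $z$ register. It maps the subspace $z=0$ onto itself exactly. Being unitary, it also preserves the orthogonal complement.

Let $P$ apply $Z$ to the target when $z=0$, and act as the identity otherwise. By (F4), $P$ takes $O(m)$ gates, borrowing a qubit of $y$. On the subspace $z=0$, the product $CPC^\dagger$ applies $G_{z_0,y}ZG_{z_0,y}^\dagger$ to the target. On the complement it equals $CC^\dagger=I$.

Conjugating by NOT gates moves this action from $z=0$ to $z=z_0$. The product over all $z_0$ is Eq. (4).

We have $w=\Theta(m)$, and $2^\mu$ grows exponentially in $m$. Each value $z_0$ therefore contributes

$$\text{depth }O\Big(m+\log k+\frac{2^\mu k}{m\log m}+\frac km\Big)=O\Big(\frac{2^\mu k}{m\log m}\Big)$$

and

$$\text{T count }O\Big(m+\sqrt{2^\mu k}+\frac{2^\mu k}m+k\Big)=O\Big(\frac{2^\mu k}m\Big).$$

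There are $2^{m-\mu}$ values of $z_0$, which gives the claim. ∎

*Proof of Proposition 3.7.* Preparing one qubit at a time [24] gives $|\psi\rangle=F_{n-1}\cdots F_0|0^n\rangle$. Here $F_m$ is a multiplexor on qubit $m+1$, controlled by the preceding qubits, with blocks in $\mathrm{SU}(2)$. The last factor supplies the phases.

As in [4], we allow more error in the larger factors. Apply Lemma B.1 to $F_m$ with $k_m=\lceil L\rceil+n-m$. The total error is at most $\sum_m2^{-k_m}\le\epsilon$. Up to constants, the depth and T count are bounded by

$$\sum_{m=0}^{n-1}\frac{2^mk_m}{(m+1)\log(m+2)}=O\Big(\frac K{n\log2n}\Big),\qquad \sum_{m=0}^{n-1}\frac{2^mk_m}{m+1}=O\Big(\frac Kn\Big).$$

To check both estimates, split the sums at $m=n/2$. The terms with $m\ge n/2$ are bounded using $\sum_m2^mk_m=O(K)$. The remaining terms total $O(2^{n/2}(L+n))$, which both bounds absorb. ∎
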